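\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\bA}{\mathbb A}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\ba}{\mathbf a}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\cX}{\mathcal X}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\esssup}{esssup}
\DeclareMathOperator*{\essinf}{essinf}

\begin{document}

\title{ISAACS EQUATIONS WITH TWO REFLECTING BARRIERS: A CHARACTERIZATION OF THE CONTINUOUS DYNAMICS FOR WHICH EVERY GAME SATISFIES COMPARISON}
\author{Claude}
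\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract}\hskip4mm We consider zero-sum stochastic differential games with a BSDE payoff and two barriers. The drift and the diffusion coefficient are only continuous and of linear growth, and the diffusion may degenerate. The payoff data are continuous and of polynomial growth, the generator is Lipschitz in $y$ and $K$-Lipschitz in $z$, and the barriers may touch. For each $K$ we give a condition on the dynamics, in terms of matchings between two perturbed Euler chains, which is necessary and sufficient for the comparison principle to hold for the Isaacs equations of all such games. Under this condition each equation has a unique viscosity solution. It is the lower or upper value of the game whenever the state equation can be solved nonanticipatively on the Wiener space, and it is always the limit of the values for Lipschitz approximations of the dynamics. This contains the theorem of Buckdahn and Li for Lipschitz data and strictly separated barriers. The condition does not require pathwise uniqueness. If the players control, between two positive bounds, the speed of a time-homogeneous diffusion, and $K=0$, then in every dimension it is equivalent to uniqueness in law for that diffusion.

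\section{\large Introduction}

The subject of this paper is the link between two-player zero-sum stochastic differential games and Isaacs equations with two obstacles. Without obstacles this link was established by Fleming and Souganidis~\cite{FS}, and for payoffs given by backward stochastic differential equations (BSDEs) by Buckdahn and Li~\cite{BL1}. In~\cite{BL} the latter authors took as payoff the solution of a BSDE with two reflecting barriers, in the sense of Cvitani\'c and Karatzas~\cite{CK} and Hamad\`ene and Hassani~\cite{HH}. They proved that the lower and the upper value are deterministic, that they solve the associated double obstacle problems in the viscosity sense, and that these problems satisfy a comparison principle. All their data are Lipschitz in the state, and their barriers are strictly separated.

Later work has treated quadratic generators~\cite{HRZ}, unbounded controls~\cite{BY}, and stationary problems in which the barriers may touch~\cite{HW}. Klimsiak~\cite{Kl} has developed reflected BSDEs whose solutions need not be semimartingales. For related games with non-Lipschitz generators or random coefficients see~\cite{WX} and~\cite{BLL}. As far as we know, these works on games keep the Lipschitz assumption on the dynamics.

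Several sufficient conditions can replace that assumption in other settings. Kryazhimskii~\cite{Kry} proved the theorem of the alternative for deterministic games when every relaxed control has a unique trajectory. Uniform ellipticity allows some H\"older diffusion coefficients; see Ishii and Lions~\cite{IL} and Krylov~\cite{K2}. Della Corte, Fuchs, Kraaij and Nendel~\cite{DFKN} derive comparison from couplings of generators that control the growth of the distance. In the opposite direction, Costantini and Kurtz~\cite{CoK} showed that comparison for a linear equation implies uniqueness for the martingale problem. We know of no condition for controlled diffusions that is both necessary and sufficient.

We give such a condition for continuous coefficients of linear growth, and call it the matching condition $(\mathrm M_K)$. Here $K$ bounds the Lipschitz constant of the generator in $z$. Our results are the following.
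\begin{itemize}
\item Condition $(\mathrm M_K)$ holds if and only if comparison holds for the double obstacle Isaacs equations of all games played on the given dynamics (Theorem~\ref{comp}). When it fails, comparison already fails for a game on the same state space whose payoff data satisfy all the assumptions of~\cite{BL}.
\item Under $(\mathrm M_K)$ the probabilistic interpretation of~\cite{BL} holds for payoff data that are merely continuous in the state, and for barriers that may touch (Theorem~\ref{main}). If the state equation cannot be solved on the Wiener space, it holds in the limit of Lipschitz approximations.
\item If the players control the speed of a time-homogeneous diffusion between two positive bounds, then $(\mathrm M_0)$ is equivalent to uniqueness in law for this diffusion (Theorem~\ref{law}). No modulus of continuity, ellipticity or pathwise uniqueness is assumed.
\end{itemize}
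The condition also follows from the existence of a coupling which does not leave the diagonal (Proposition~\ref{coupling}), and so it holds for Lipschitz dynamics. Two restrictions should be kept in mind. Necessity refers to the class of all games on the dynamics, with the control shared between the players in any way; an individual equation may satisfy comparison when $(\mathrm M_K)$ fails. Also, the equivalence with uniqueness in law is proved only for generators that do not depend on $z$.

The idea behind the condition is simple. A coupling proof of comparison lets two copies of the state use the same control and keeps their paths together. But the difference of a subsolution and a supersolution is a sum of a function of the first copy and a function of the second. Only the two marginal evolutions matter, so the pairs may be broken up and formed again at any moment. By linear programming duality this weaker requirement is also necessary.

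Several tools are borrowed. We use the shaking of coefficients of Krylov~\cite{K1}, the convergence argument of Barles and Souganidis~\cite{BS}, Markov chain approximation~\cite{KD}, and occupation measures as in Fleming and Vermes~\cite{FV}. We also use the max-min representation of Lipschitz functions~\cite{ES}, an exponential change of unknown as in~\cite{Ko}, and the reduction of global to local comparison as in~\cite{BC}.

Section 2 recalls what we need about BSDEs. Section 3 introduces the games and the matching condition. Section 4 contains the existence and representation theorem, which relies on the comparison theorem of Section 5. The proofs of Proposition~\ref{coupling} and Theorem~\ref{law} are postponed to the appendix.

\section{\large Preliminaries}

We work on the classical Wiener space, with its $d$-dimensional Brownian motion $B$ and augmented filtration $(\mathcal F_s)$, and write $E_t=E[\,\cdot\,|\mathcal F_t]$. The constant $C$ may change from line to line.

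Let $g(s,y,z)$ be a progressively measurable generator, Lipschitz in $(y,z)$. Let $l\le l'$ be continuous adapted processes, and let $\Xi$ be $\mathcal F_T$-measurable with $l_T\le\Xi\le l'_T$. We assume that $\sup_s(|l_s|+|l'_s|+|g(s,0,0)|)$ has moments of all orders. For stopping times $\tau,\varsigma$ with values in $[t,T]$, let $(Y^{\tau,\varsigma},Z^{\tau,\varsigma})$ solve the BSDE on $[t,\tau\wedge\varsigma]$ with generator $g$ and terminal value
$$R^{\tau,\varsigma}=l_\tau\mathbf 1_{\{\tau\le\varsigma,\ \tau<T\}}+l'_\varsigma\mathbf 1_{\{\varsigma<\tau\}}+\Xi\,\mathbf 1_{\{\tau=\varsigma=T\}}.$$
We put
\begin{equation}\label{dynkin}
\mathcal Y_t(\Xi,g,l,l')=\esssup_\tau\essinf_\varsigma Y^{\tau,\varsigma}_t .
\end{equation}
The following estimates are standard; see~\cite[Section 3]{BDHPS}. We omit the superscripts $\tau,\varsigma$.

\begin{lemma}\label{est}
Let a tilde indicate a second set of data. With $C$ depending only on $T$ and the Lipschitz constants,
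\begin{gather*}
E_t\Big[\sup_s|Y_s|^4+\Big(\int_t^{\tau\wedge\varsigma}|Z_s|^2ds\Big)^2\Big]\le CE_t\Big[|R|^4+\Big(\int_t^T|g(s,0,0)|ds\Big)^4\Big],\\
|Y_t-\tilde Y_t|^2\le CE_t\Big[|R-\tilde R|^2+\Big(\int_t^{\tau\wedge\varsigma}|g-\tilde g|(s,Y_s,Z_s)\,ds\Big)^2\Big].
\end{gather*}
\end{lemma}

The next lemma is also known (see~\cite{CK,DQS,Kl}). It shows that \eqref{dynkin} extends the payoff of~\cite{BL} to barriers that may touch.

\begin{lemma}\label{cons}
If the BSDE with data $(\Xi,g)$, reflected at $l$ and $l'$, has a solution $(Y,Z,K^+,K^-)$, then $Y_t=\mathcal Y_t(\Xi,g,l,l')$.
\end{lemma}

\begin{proof}
Let $\tau^*=\inf\{s\ge t:Y_s=l_s\}\wedge T$. The process $K^+$ is constant on $[t,\tau^*]$, and $Y_{\tau^*\wedge\varsigma}\le R^{\tau^*,\varsigma}$ for every $\varsigma$. The comparison theorem for BSDEs gives $Y_t\le Y_t^{\tau^*,\varsigma}$. (If $Z$ and $K^\pm$ are only locally square integrable, localize and use $l\le Y\le l'$.) In the same way $Y_t\ge Y_t^{\tau,\varsigma^*}$ for every $\tau$, where $\varsigma^*=\inf\{s\ge t:Y_s=l'_s\}\wedge T$.
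\end{proof}

\section{\large Stochastic Differential Games with Two Barriers and the Matching Condition}

Let $A$ be a compact metric space and $\mathbb D=[0,T_0]\times\R^n$. Points $\bx=(t,x)$ of $\mathbb D$ are called sites. Throughout the paper we assume:

\medskip
\noindent{\bf (H3.1)} The maps $b:\mathbb D\times A\to\R^n$ and $\sigma:\mathbb D\times A\to\R^{n\times d}$ are continuous, and $|b(t,x,a)|+|\sigma(t,x,a)|\le C(1+|x|)$.

\subsection*{\normalsize 3.1 The games}

\begin{definition}
Let $K\ge0$. A \emph{game of class $K$} consists of a horizon $T\in(0,T_0]$, compact metric spaces $U,V$, a continuous map $\pi:U\times V\to A$, and continuous real functions $f(t,x,y,z,u,v)$, $h(t,x)$, $h'(t,x)$, $\Phi(x)$ such that, for some $C,p\ge1$,
\begin{itemize}
\item[(i)] $|f(t,x,y,z,u,v)-f(t,x,y',z',u,v)|\le C|y-y'|+K|z-z'|$;
\item[(ii)] $|f(t,x,0,0,u,v)|+|h(t,x)|+|h'(t,x)|\le C(1+|x|^p)$;
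\item[(iii)] $h\le h'$ and $h(T,\cdot)\le\Phi\le h'(T,\cdot)$.
\end{itemize}
\end{definition}

The setting of~\cite{BL} is the case where $A=U\times V$, $\pi$ is the identity, all data are Lipschitz in $x$, and $h<h'$.

As in~\cite{BL}, admissible controls $u,v$ on $[t,T]$ are progressively measurable processes with values in $U$ and $V$. A map between processes is nonanticipative if inputs that agree a.e.\ up to a stopping time give outputs that agree a.e.\ up to that time. Strategies $\alpha$ of Player I and $\beta$ of Player II are nonanticipative maps $v\mapsto u$ and $u\mapsto v$. The state equation is
\begin{equation}\label{sde}
dX_s=b(s,X_s,\pi(u_s,v_s))\,ds+\sigma(s,X_s,\pi(u_s,v_s))\,dB_s,\qquad X_t=x .
\end{equation}
A \emph{solution map} at $(t,x)$ is a nonanticipative map which assigns to each pair $(u,v)$ a continuous adapted solution $X=X^{u,v}$ of \eqref{sde}. For Lipschitz coefficients there is exactly one. Given a solution map, the payoff is
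$$J(t,x;u,v)=\mathcal Y_t\big(\Phi(X_T),\ f(\cdot,X,\cdot,\cdot,u,v),\ h(\cdot,X),\ h'(\cdot,X)\big),$$
and the lower and upper values are
\begin{equation}\label{values}
W^-(t,x)=\essinf_\beta\esssup_uJ(t,x;u,\beta(u)),\qquad W^+(t,x)=\esssup_\alpha\essinf_vJ(t,x;\alpha(v),v).
\end{equation}

\subsection*{\normalsize 3.2 The matching condition}

The dependence of $f$ on $z$ acts like an additional drift. We therefore use the set of \emph{actions} $\bA=A\times\{\vartheta\in\R^d:|\vartheta|\le K\}$. For $c=(a,\vartheta)\in\bA$ we put
$$b^c=b(\cdot,a)+\sigma(\cdot,a)\vartheta,\qquad\sigma^c=\sigma(\cdot,a),\qquad\cL^c(\bx,q,M)=\tfrac12\mathrm{tr}\big(\sigma^c(\bx)\sigma^c(\bx)^TM\big)+q\cdot b^c(\bx).$$
For a function $\varphi$ we abbreviate $\cL^c(\bx,D\varphi(\bx),D^2\varphi(\bx))$ to $\cL^c\varphi(\bx)$.

Fix a site $\bx_0=(t_0,x_0)$, a time $t_1\in(t_0,T_0]$, a number $\eps\in(0,1]$ and an integer $N\ge1$. Put $\delta=(t_1-t_0)/N$; the grid times are the numbers $t_1-j\delta\ge0$, $j\ge0$. Let $\zeta$ be a random vector in $\R^d$ whose coordinates are independent standardized binomial variables with parameters $(N,\frac12)$. It takes finitely many values, its fourth moment is bounded in $N$, and it is asymptotically standard Gaussian.

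A \emph{reading} is any map $\xi:\mathbb D\to\mathbb D$ with $|\xi(\bx)-\bx|\le\eps$. The associated chain moves from $\bx=(t,x)$, under the action $c$, to
$$\big(t+\delta,\ x+\delta b^c(\by)+\sqrt\delta\,\sigma^c(\by)\zeta\big),\qquad\by=\xi(\bx),$$
with a fresh copy of $\zeta$ at each step. Whatever the reading and the adapted choice of actions, the Burkholder and Gronwall inequalities give, for a chain started at $(t,x)$,
\begin{equation}\label{mom}
E\max_{t\le s'\le s}|X_{s'}-x|^4\le C(1+|x|)^4(s-t)^2 .
\end{equation}
We write
$$\cD^c_\by\phi(\bx)=\delta^{-1}\Big(E\phi\big(t+\delta,\ x+\delta b^c(\by)+\sqrt\delta\,\sigma^c(\by)\zeta\big)-\phi(\bx)\Big),\qquad\cD^c_\xi\phi(\bx)=\cD^c_{\xi(\bx)}\phi(\bx).$$
When the superscript of $\cD$ or $\cL$ is omitted, we mean the corresponding function of $c$.

A \emph{configuration} consists of two readings $\xi,\xi'$, a finite nonempty set $\bA_0\subset\bA$, and a \emph{rule} $r:\cX\times\cX'\to\bA_0$. Here $\cX$ and $\cX'$ are the finite sets of sites with time less than $t_1$, including $\bx_0$, which the two chains can reach from $\bx_0$ with actions in $\bA_0$.

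At a site $\bx$ the first chain names a \emph{partner} $\bx'\in\cX'$, possibly at random, and moves with the action $r(\bx,\bx')$. At a site $\bx'$ the second chain names a partner $\bx\in\cX$ and moves with the action $r(\bx,\bx')$. Let $\mu(\bx,\bx')$ be $\delta$ times the probability that the first chain visits $\bx$ and names $\bx'$ there, and let $\nu$ be the law of its position at time $t_1$. Then
\begin{equation}\label{flow}
\phi(\bx_0)+\sum_{\bx,\bx'}\mu(\bx,\bx')\,\cD_\xi^{r(\bx,\bx')}\phi(\bx)=\int\phi(t_1,\cdot)\,d\nu\qquad\mbox{for all functions }\phi .
\end{equation}
Any $\mu\ge0$ which satisfies \eqref{flow} with some finitely supported $\nu$ is called a \emph{flow} of the first chain. By induction on the time, every flow is produced by naming $\bx'$ at $\bx$ with probability proportional to $\mu(\bx,\bx')$. The flows form a compact convex set, and each gives mass $\delta$ to every grid time in $[t_0,t_1)$. Flows $\mu'$ of the second chain, with final law $\nu'$, are defined on $\cX\times\cX'$ in the same way. With $\varrho(\bx,\bx')=|\bx-\bx'|\wedge1$ we put
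$$\mathfrak m(\mu,\mu')=\sum|\mu-\mu'|+\sum\mu\,\varrho .$$
The \emph{mismatch} of the configuration is the minimum of $\mathfrak m(\mu,\mu')$ over all pairs of flows.

\begin{definition}
The dynamics satisfy the \emph{matching condition} $(\mathrm M_K)$ if, for all $\bx_0$ and $t_1$, the supremum of the mismatch over all configurations tends to $0$ as $\eps\to0$ and $N\to\infty$.
\end{definition}

Thus the chains must be able to name partners that are close, in a way that is almost reciprocal. One possibility is to run them together and let each name the current site of the other. This leads to the following sufficient condition.

Let $Q(t,x,x',c)$ be a continuous field of $d\times d$ matrices of operator norm at most $1$. Define an operator on functions of $(x,x')$ by
$$\widehat\cL^c=\cL^c_x+\cL^c_{x'}+\sum_{i,j}\big(\sigma^c(t,x)\,Q\,\sigma^c(t,x')^T\big)_{ij}\,\partial_{x_i}\partial_{x'_j}.$$
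A \emph{relaxed $Q$-coupling} is a continuous adapted process $(X,X')$, on some filtered space, for which there is a progressively measurable process $m_s$ of probability measures on $\bA$ such that
$$\varphi(X_s,X'_s)-\int_{t_0}^s\!\int_\bA\widehat\cL^c\varphi(s',X_{s'},X'_{s'})\,m_{s'}(dc)\,ds',\qquad s\in[t_0,t_1],$$
is a martingale for every $\varphi\in C_c^\infty(\R^{2n})$.

\begin{proposition}\label{coupling}
If, for some $Q$, every relaxed $Q$-coupling started on the diagonal stays on it, then $(\mathrm M_K)$ holds. In particular, $(\mathrm M_K)$ holds for every $K$ if
\begin{equation}\label{osgood}
(x-x')\cdot(b(t,x,a)-b(t,x',a))+|\sigma(t,x,a)-\sigma(t,x',a)|^2\le\varkappa(|x-x'|^2)
\end{equation}
for a concave increasing function $\varkappa$ with $\varkappa(0)=0$ and $\int_{0+}ds/\varkappa(s)=\infty$.
\end{proposition}

Condition \eqref{osgood} covers the dynamics of~\cite{BL}. For $\sigma=0$ the first hypothesis is Kryazhimskii's uniqueness condition.

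The matching condition allows more than couplings: a partner may sit at a different time, and successive partners need not form a trajectory. The next theorem uses both freedoms.

\begin{theorem}\label{law}
Let $b=\theta(x,a)\,b_0(x)$ and $\sigma=\sqrt{\theta(x,a)}\,\sigma_0(x)$, where $b_0,\sigma_0$ are continuous and of linear growth, and $\theta$ is continuous and lies between two positive constants. Then $(\mathrm M_0)$ holds if and only if the equation
\begin{equation}\label{base}
d\bar X_s=b_0(\bar X_s)\,ds+\sigma_0(\bar X_s)\,dB_s
\end{equation}
has uniqueness in law for every initial point.
\end{theorem}

Both results are proved in the appendix.

\begin{remark}
Let $n=d=1$ and $b_0=0$. By the Engelbert--Schmidt theorem~\cite[Theorem 5.5.7]{KS}, $(\mathrm M_0)$ then holds if and only if $\sigma_0^{-2}$ is integrable in no neighbourhood of a zero of $\sigma_0$. This includes Barlow's positive continuous coefficients~\cite{Ba}, for which \eqref{base} has no strong solution. Hence $(\mathrm M_0)$ does not imply pathwise uniqueness. A degenerate example in higher dimension is $d\bar X^1=\sigma_1(\bar X^1,\bar X^2)\,dB$, $d\bar X^2=\bar X^1ds$, with $\sigma_1$ bounded, continuous and uniformly nondegenerate; for its uniqueness in law see~\cite{Pr}.
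\end{remark}

\section{\large Isaacs Equations with Two Obstacles: Existence and Representation Theorem}

For a game of class $K$ we consider, on $[0,T)\times\R^n$, the two equations
\begin{equation}\label{pde}
\min\Big\{w-h,\ \max\big[-\partial_tw-H^\pm(t,x,w,Dw,D^2w),\ w-h'\big]\Big\}=0,\qquad w(T,\cdot)=\Phi .
\end{equation}
The lower Hamiltonian is
$$H^-(t,x,y,q,M)=\max_{u\in U}\min_{v\in V}\Big\{\tfrac12\mathrm{tr}(\sigma\sigma^TM)+q\cdot b+f(t,x,y,q\sigma,u,v)\Big\},$$
with $b,\sigma$ evaluated at $(t,x,\pi(u,v))$, and $H^+$ is defined with $\min_v\max_u$.

We use the definition of~\cite{BL}. A subsolution is a real upper semicontinuous function on $[0,T]\times\R^n$ with $w(T,\cdot)\le\Phi$ and the following property. Whenever $\varphi\in C^3$ and $w-\varphi$ has a local maximum relative to $[0,T)\times\R^n$, the left side of \eqref{pde}, computed with the derivatives of $\varphi$, is nonpositive at that point. Supersolutions are defined symmetrically, and a viscosity solution is both. \emph{Comparison holds} if every subsolution lies below every supersolution.

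No growth condition is needed, because every subsolution $w_1$ and supersolution $w_2$ satisfy
\begin{equation}\label{between}
w_1\le h',\qquad w_2\ge h .
\end{equation}
Indeed, let $\bx=(t,x)$ with $t<T$, and let $\bx_j$ maximize $w_1-j|\cdot-\bx|^2$ over a compact neighbourhood of $\bx$. Then $\bx_j\to\bx$, and for large $j$ the subsolution inequality gives $w_1(\bx)\le w_1(\bx_j)\le h'(\bx_j)$. The argument for $w_2$ is the same.

\begin{theorem}\label{main}
Assume (H3.1) and $(\mathrm M_K)$. For every game of class $K$, each of the equations \eqref{pde} has a unique viscosity solution $w^\pm$. Moreover:
\begin{itemize}
\item[(i)] For every $(t,x)$ and every solution map at $(t,x)$, we have $W^\pm(t,x)=w^\pm(t,x)$ a.s.
\item[(ii)] Let $b_k,\sigma_k$ satisfy (H3.1), be Lipschitz in $x$, and converge locally uniformly to $b,\sigma$. Then the values of the same game played on $(b_k,\sigma_k)$ converge locally uniformly to $w^\pm$.
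\end{itemize}
\end{theorem}

From~\cite{BL} we need only the following special case of Proposition 3.1 and Theorem 4.1 there. In this case the reflected BSDEs have square integrable solutions, and by Lemma~\ref{cons} the payoff in~\cite{BL} equals ours.

\begin{lemma}[Buckdahn and Li]\label{BLthm}
Let $b,\sigma,f$ be bounded and Lipschitz in $x$, uniformly in the other variables. Let $h<h'$ and $\Phi$ be smooth and bounded, with bounded derivatives. Then $W^-$ and $W^+$ are deterministic and are viscosity solutions of the respective equations \eqref{pde}.
\end{lemma}

\begin{lemma}\label{stab}
Suppose that comparison holds for one of the equations \eqref{pde}, with Hamiltonian $H$. Let $w_k$ be viscosity solutions of equations of the same type whose data $H_k,h_k,h'_k,\Phi_k$ converge locally uniformly to $H,h,h',\Phi$. Then $w_k$ converges locally uniformly to a viscosity solution.
\end{lemma}

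\begin{proof}
By \eqref{between} the $w_k$ are locally uniformly bounded. Their upper and lower half-relaxed limits $\overline w\ge\underline w$ satisfy the sub- and supersolution inequalities for $t<T$; see~\cite[Section 6]{CIL}.

Fix $x_0$ and $\eta>0$. Choose a cylinder $[T-\rho,T]\times\{|x-x_0|\le\rho\}$ on which $h$ and $\Phi$ are less than $\Phi(x_0)+\eta/2$, and put
$$\varphi=\Phi(x_0)+\eta+C_1|x-x_0|^2+C_2(T-t).$$
Take first $C_1$ and then $C_2$ large. For large $k$ we have $\varphi\ge w_k$ on the boundary of the cylinder, while $\varphi>h_k$ and $C_2>H_k(t,x,w_k,D\varphi,D^2\varphi)$ inside. A positive maximum of $w_k-\varphi$ would contradict the subsolution inequality. Hence $\overline w(T,\cdot)\le\Phi$, and symmetrically $\underline w(T,\cdot)\ge\Phi$. Comparison now gives $\overline w=\underline w$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Comparison, and hence uniqueness, is given by Theorem~\ref{comp} below. We treat the lower value. For the upper value the players exchange their roles.

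\emph{Step 1: two auxiliary games.} By truncation and mollification in $x$, choose bounded coefficients $\bar b_k,\bar\sigma_k$ which are Lipschitz in $x$, satisfy (H3.1) uniformly in $k$, and are within $1/k$ of $b,\sigma$ for $|x|\le k$. Introduce an additional control $e\in\R^n$ with $|e|\le k$, and put
$$\tilde b_k(t,x,a,e)=\bar b_k(t,x,a)+(b-\bar b_k)(t,e,a),$$
and likewise for $\tilde\sigma_k$. These coefficients are Lipschitz in $x$. For $|x|\le k$ they are within $2/k$ of $b,\sigma$, and they equal $b,\sigma$ when $e=x$.

Define $f_k$ by projecting each of $x,y,z$ on the ball of radius $k$ and mollifying in $x$ at scale $1/k$. Compose $h,h',\Phi$ with the same projection in $x$ and mollify with error at most $1/k$; then lower the first function and raise the second by $3/k$. The resulting data $f_k,h_k,h'_k,\Phi_k$ are as in Lemma~\ref{BLthm}. They converge locally uniformly, with a common polynomial bound and common Lipschitz constants in $(y,z)$.

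Let $J_k(t,x;u,v,e)$ be the associated payoff. Let $\overline W_k$ be the lower value when $e$ belongs to Player I, and $\underline W_k$ the lower value when $e$ belongs to Player II. In both cases the Hamiltonians converge locally uniformly to $H^-$. By Lemmas~\ref{BLthm} and~\ref{stab}, the solution $w^-$ exists, and both $\overline W_k$ and $\underline W_k$ converge to it.

\emph{Step 2: reproducing the true dynamics.} Fix a solution map at $(t,x)$ and $k>|x|$. Take a partition $t=s_0<\dots<s_m=T$, and let $e^{u,v}$ be equal on $[s_j,s_{j+1})$ to the projection of $X^{u,v}_{s_j}$ on the ball of radius $k$. Write $X=X^{u,v}$, and let $X^k$ be the auxiliary state under $(u,v,e^{u,v})$.

Until its exit time $\tau_k\le T$ from that ball, $X$ solves the auxiliary state equation with $e=X$. By uniform continuity in $e$ and Gronwall's lemma, we can choose the partition so fine that $E_t\sup_{s\le\tau_k}|X^k_s-X_s|^2\le1/k$ for all $u,v$. The conditional moments of $\sup|X|$ and $\sup|X^k|$ are bounded uniformly in $k,u,v$. In particular $P(\tau_k<T|\mathcal F_t)\le C/k^2$, and so
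$$E_t\sup_{s\le T}|X^k_s-X_s|^2\le C/k .$$

Now apply the second estimate of Lemma~\ref{est}, for arbitrary $\tau,\varsigma$. Where $X,X^k,Y,Z$ are bounded by a constant $P$, the data converge uniformly and their limits are uniformly continuous. The rest is small for large $P$, uniformly in $k,u,v,\tau,\varsigma$. This follows from the moment bounds, the first estimate of Lemma~\ref{est}, and the inequality $|Z|\mathbf 1_{\{|Z|>P\}}\le|Z|^2/P$. Hence there are constants $\eta_k\to0$ such that
\begin{equation}\label{close}
|J_k(t,x;u,v,e^{u,v})-J(t,x;u,v)|\le\eta_k\quad\mbox{a.s., for all }u,v.
\end{equation}

\emph{Step 3: transfer of strategies.} If $\beta$ is a strategy of Player II, then $u\mapsto(\beta(u),e^{u,\beta(u)})$ is nonanticipative. By \eqref{close}, $\underline W_k\le W^-+\eta_k$ at $(t,x)$.

Conversely, let $\tilde\beta$ be a strategy of Player II against pairs $(u,e)$. Starting from a constant control $v^0$, put $v^{j+1}=\tilde\beta(u,e^{u,v^j})$. Each $v^j$ is a nonanticipative function of $u$. The restriction of $e^{u,v}$ to $[t,s_{j+1})$ depends on $v$ only through its restriction to $[t,s_j]$. By induction, $v^{j+1}=v^j$ a.e.\ on $[t,s_j]$. So $\beta(u)=v^m$ is a strategy with $\beta(u)=\tilde\beta(u,e^{u,\beta(u)})$, and \eqref{close} gives $W^-\le\overline W_k+\eta_k$ at $(t,x)$. Letting $k\to\infty$ proves (i).

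Finally, Lipschitz coefficients satisfy $(\mathrm M_K)$ by Proposition~\ref{coupling}. By (i) the values in (ii) are viscosity solutions, and Lemma~\ref{stab} gives their convergence.
\end{proof}

\begin{remark}
Since $H^-\le H^+$, comparison gives $w^-\le w^+$, with equality under the Isaacs condition $H^-=H^+$. For $s<T$, the restriction of $w^\pm$ to $[0,s]\times\R^n$ solves the problem with horizon $s$ and terminal function $w^\pm(s,\cdot)$. Theorem~\ref{main}(i) for that game is the dynamic programming principle of~\cite[Theorem 3.1]{BL}.
\end{remark}

\begin{remark}
Unique solvability of \eqref{sde} for all controls cannot replace $(\mathrm M_K)$. The following example is of the type introduced by Pli\'s~\cite{Pl}. Let $\sigma=0$, let Player II choose $v\in\{-1,1\}$, and let
$$\dot x_1=\sqrt{x_1^+}+|x_2|,\qquad\dot x_2=v.$$
For every control, $x_2\ne0$ a.e., so $x_1$ increases strictly. While $x_1\le0$ it is given by an integral. Afterwards $y=\sqrt{x_1}$ solves $\dot y=\frac12+|x_2|/(2y)$, whose right side is nonincreasing in $y$. So trajectories are unique. Take $f=0$, $\Phi=\arctan x_1$, $h=-2$ and $h'=2$. Fast switching gives $W^-(t,x_1,0)=\arctan x_1$ for $x_1<0$, whereas $W^-(t,0,0)\ge\arctan((T-t)^2/4)$. The value is discontinuous.
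\end{remark}

\section{\large Isaacs Equations with Two Obstacles: Comparison Theorem and Its Converse}

\begin{theorem}\label{comp}
Assume (H3.1) and let $K\ge0$. The following are equivalent.
\begin{itemize}
\item[(a)] The matching condition $(\mathrm M_K)$ holds.
\item[(b)] Comparison holds for both equations \eqref{pde}, for every game of class $K$.
\item[(c)] Comparison holds for the lower equation, for every game of class $K$ in which $\Phi=0$, the barriers $h<h'$ are constant, and $f=\vartheta(u,v)\cdot z+g(t,x,u,v)$ with $g$ bounded and Lipschitz in $(t,x)$.
\end{itemize}
\end{theorem}

Clearly (b) implies (c). For the other two implications we use the following form of the argument of~\cite{BS}. Let $\phi_k$ be uniformly bounded functions, upper semicontinuous in $x$, on grids with $\delta\to0$. Let $w$ be their upper half-relaxed limit, and let $w-\varphi$ have a strict local maximum at $\bx=(t,x)$, $t<t_1$. Along a subsequence there are grid sites $\bx_k\to\bx$ which maximize $\phi_k-\varphi$ in a fixed neighbourhood of $\bx$. By \eqref{mom}, one step leaves this neighbourhood with probability $O(\delta^2)$. Taylor's formula therefore gives
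\begin{equation}\label{bs}
\cD^c_\by\phi_k(\bx_k)\le\partial_t\varphi(\bx)+\cL^c(\by,D\varphi(\bx),D^2\varphi(\bx))+o(1),
\end{equation}
uniformly in $c$ and in bounded $\by$. The reverse inequality holds for lower limits and minima.

\subsection*{\normalsize 5.1 Sufficiency}

We first remove the barriers and the dependence on $y$. Call a function $F(\bx,\ell)$ of $\bx\in\mathbb D$ and $\ell\in C(\bA)$ a \emph{game form} if it is a finite succession of maxima and minima of
$$\ell(c(\ba))+g(\bx,\ba),$$
taken over the components of a variable $\ba$ in a product of compact metric spaces. Here $c(\cdot)$ is continuous, and $g$ is bounded and uniformly continuous. A game form is nondecreasing in $\ell$ and commutes with the addition of constants. We put $G(\bx,q,M)=F(\bx,\cL(\bx,q,M))$.

\begin{lemma}\label{reduce}
Suppose that comparison fails for one of the equations \eqref{pde} of a game of class $K$. Then there are a game form $F$, a site $\bx_0=(t_0,x_0)$, a time $t_1=t_0+\tau\in(t_0,T)$, a bounded Lipschitz function $\Phi_0$, and bounded functions $\omega_1,\omega_2$ on $I\times\R^n$, where $I=(t_0-\tau,t_1]\cap[0,T]$, with the following properties. For $t<t_1$, $\omega_1$ is a subsolution and $\omega_2$ a supersolution of $-\partial_t\omega-G(\bx,D\omega,D^2\omega)=0$. They are upper and lower semicontinuous on $I\times\R^n$, respectively, and
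$$\omega_1(t_1,\cdot)\le\Phi_0\le\omega_2(t_1,\cdot),\qquad\omega_1(\bx_0)>\omega_2(\bx_0).$$
\end{lemma}

\begin{proof}
Let $H$ be the Hamiltonian, and let a subsolution $w_1$ exceed a supersolution $w_2$ somewhere. Differential inequalities are understood in the viscosity sense.

\emph{Step 1: a contact point.} Multiplying the unknown by $e^{\lambda t}$ preserves the class $K$. So we may assume that $y\mapsto f+y$ is nonincreasing. Since $f$ is $K$-Lipschitz in $z$,
\begin{equation}\label{subadd}
H(\bx,y,q+q',M+M')\le H(\bx,y,q,M)+\max_{c\in\bA}\cL^c(\bx,q',M').
\end{equation}
The same inequality holds for every $G$ as above. For large $\Lambda$ the function $\Psi=e^{\Lambda(T-t)}(1+|x|^2)^p$ satisfies $\partial_t\Psi+\max_c\cL^c\Psi\le0$. By \eqref{between}, for small $\eta>0$ the function $w_1-\eta\Psi-w_2$ attains a positive maximum $6\kappa$ at a site $\bx_0$ with $t_0<T$. Put
$$y_1=(w_1-\eta\Psi)(\bx_0),\quad y_2=w_2(\bx_0),\quad y_0=\tfrac12(y_1+y_2),\quad\tilde w_1=w_1-\eta\Psi-y_1,\quad\tilde w_2=w_2-y_2 .$$
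Then $\tilde w_1\le\tilde w_2$, both functions vanish at $\bx_0$, and $h(\bx_0)\le y_2<y_1\le h'(\bx_0)$. Choose $\rho\in(0,T-t_0)$ so small that on $O=\{\bx\in\mathbb D:|t-t_0|\le\rho,\ |x-x_0|\le\rho\}$
$$h<y_1-\kappa,\qquad h'>y_2+\kappa,\qquad\tilde w_1\le\kappa/4,\qquad\tilde w_2\ge-\kappa/4 .$$
By \eqref{subadd} and the monotonicity in $y$, in the relative interior of $O$ we have
\begin{equation}\label{strict}
\begin{aligned}
\partial_t\tilde w_1+H(\bx,y_0,D\tilde w_1,D^2\tilde w_1)&\ge2\kappa&&\mbox{where }\tilde w_1>-\kappa,\\
\partial_t\tilde w_2+H(\bx,y_0,D\tilde w_2,D^2\tilde w_2)&\le-2\kappa&&\mbox{where }\tilde w_2<\kappa .
\end{aligned}
\end{equation}

\emph{Step 2: choice of $\tau$.} Let $C_2$ bound $|f(\bx,y_0,0,u,v)|$ on $O$, and put
$$\psi=32\kappa\rho^{-4}\big(|x-x_0|^2+C_1(t_1-t)\big)^2 .$$
If $C_1$ is large, in terms of the coefficients on $O$ only, then $\partial_t\psi+\max_c\cL^c\psi\le0$ on $O\cap\{t\le t_1\}$. Moreover $\psi\ge2\kappa$ where $|x-x_0|\ge\rho/2$ and $t\le t_1$. Since $\psi(\bx_0)$ is of order $\tau^2$, we can fix $\tau\in(0,\rho)$ with
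$$2(\kappa+C_2)\tau<\kappa/4,\qquad\psi(\bx_0)\le\kappa\tau/2 .$$

\emph{Step 3: truncation in $z$.} Write $f(z)$ for $f(\bar\bx,y_0,z,u,v)$, where $\bar\bx$ is the projection of $\bx$ on $O$. For $P>0$ let
$$f_P(z)=\max_{|z'|\le P}\ \min_{|\vartheta|\le K}\{f(z')+\vartheta\cdot(z-z')\}.$$
Then $0\le f(z)-f_P(z)\le2K(|z|-P)^+$. Replacing $f$ by $f_P$ in $H$ gives a Hamiltonian $G$ which comes from a game form, with $\ba=(u,v,z',\vartheta)$, $c(\ba)=(\pi(u,v),\vartheta)$ and $g=f(z')-\vartheta\cdot z'$. Also $|G(\bx,0,0)|\le C_2$.

Let $0<\gamma\le1/(8\kappa)$ and $\Gamma(s)=(e^{\gamma s}-1)/\gamma$, so that $|\Gamma(s)-s|\le\gamma\kappa^2$ for $|s|\le\kappa$. If $|\log k|\le\gamma\kappa$, then $|f(kz)-kf(z)|\le C\gamma(1+|z|)$. Hence, for $P=P(\gamma)$ large enough,
\begin{equation}\label{absorb}
|f_P(kz)-kf(z)|\le\tfrac12\gamma k|z|^2+C\gamma\qquad\mbox{for all }z,
\end{equation}
with $C$ independent of $\gamma$.

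Put $\hat w_1=\Gamma(\tilde w_1)$ and $\hat w_2=-\Gamma(-\tilde w_2)$. In the first change of unknown, the time derivative and the linear terms are multiplied by $k=\Gamma'(\tilde w_1)$, and the term $\frac12\gamma k|D\tilde w_1\sigma|^2$ is added. In the second the corresponding term is subtracted. By \eqref{strict} and \eqref{absorb}, for small $\gamma$,
$$\partial_t\hat w_1+G(\bx,D\hat w_1,D^2\hat w_1)\ge\kappa,\qquad\partial_t\hat w_2+G(\bx,D\hat w_2,D^2\hat w_2)\le-\kappa$$
on the respective sets in \eqref{strict}. We fix such a $\gamma$ with $2\gamma\kappa^2<\kappa\tau/2$.

\emph{Step 4: extension to all $x$.} For $t\in I$ and $|x-x_0|\le\rho$ put
\begin{align*}
\omega_1&=\max\{\hat w_1-\psi+\kappa(t_1-t),\ -\kappa/2-C_2(t_1-t)\},\\
\omega_2&=\min\{\hat w_2+\psi-\kappa(t_1-t),\ \kappa/2+C_2(t_1-t)\}+\kappa\tau/2 .
\end{align*}
The second entries are a classical subsolution and supersolution. In $\omega_1$ the first entry is strictly smaller than the second wherever $\tilde w_1\le-\kappa$ or $|x-x_0|\ge\rho/2$. At all other points it satisfies the subsolution inequality, by Steps 2 and 3 and \eqref{subadd}. So $\omega_1$, extended by its second entry, is a bounded subsolution. In the same way $\omega_2$ extends to a bounded supersolution.

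We have $\omega_1(\bx_0)\ge\kappa\tau/2>0\ge\omega_2(\bx_0)$. At time $t_1$ we have $\omega_1<\omega_2$. If both first entries are active, this follows from $\hat w_1-\hat w_2\le2\gamma\kappa^2$. Otherwise it follows from $\hat w_1\le\kappa/2$ and $\hat w_2\ge-\kappa/2$. Both functions are constant in $x$ outside a ball. By Dini's argument, $\Phi_0(x)=\sup_{x'}\{\omega_1(t_1,x')-j|x-x'|\}$ lies between them for large $j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{comp}, (a)$\Rightarrow$(b)]
Suppose that (b) fails, and take the objects of Lemma~\ref{reduce}.

\emph{Step 1: two discrete games.} Fix $\eps$. For each $N$ define $\phi_N$ and $\phi'_N$ on the grid by $\phi_N(t_1,\cdot)=\phi_N'(t_1,\cdot)=\Phi_0$ and
\begin{equation}\label{scheme}
\max_{\by\in\mathbb D,\,|\by-\bx|\le\eps}F(\by,\cD_\by\phi_N(\bx))=0,\qquad\min_{\by\in\mathbb D,\,|\by-\bx|\le\eps}F(\by,\cD_\by\phi'_N(\bx))=0 .
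\end{equation}
These are explicit backward recursions, because $F$ commutes with constants. Their solutions are continuous in $x$, and all extrema are attained. Each solution is the expectation of $\Phi_0$ plus a bounded running payoff along a suitably controlled chain. So both are uniformly bounded, and by \eqref{mom} they differ from $\Phi_0(x)$ by at most $C(1+|x|)\sqrt{t_1-t}$. We claim that
\begin{equation}\label{gap}
\liminf_N\phi_N(\bx_0)\ge\omega_1(\bx_0),\qquad\limsup_N\phi'_N(\bx_0)\le\omega_2(\bx_0).
\end{equation}

Let $\phi$ be the lower half-relaxed limit of $\phi_N$. Then $\phi(t_1,\cdot)=\Phi_0$. By the reverse form of \eqref{bs}, whenever $\phi-\varphi$ has a local minimum at a site $\bx'$ with time less than $t_1$,
\begin{equation}\label{shake}
\partial_t\varphi(\bx')+G(\by,D\varphi(\bx'),D^2\varphi(\bx'))\le0\qquad\mbox{for all $\by\in\mathbb D$ with }|\by-\bx'|<\eps .
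\end{equation}
Suppose that $\omega_1(\bx_0)>\phi(\bx_0)$, and put $\omega=\omega_1-\eta\Psi-\eta/(t-t_0+\tau)$ with $\Psi$ as above. Then $\partial_t\omega+G(\bx,D\omega,D^2\omega)\ge\eta/(2\tau)^2$. For small $\eta>0$ the function $\omega-\phi$ has a positive maximum, which is not attained at time $t_1$.

Let $(\bx_j,\bx'_j)$ maximize $\omega(\bx)-\phi(\bx')-j|\bx-\bx'|^2$. For large $j$ both sites have time less than $t_1$, and $|\bx_j-\bx_j'|<\eps$. The Crandall--Ishii lemma~\cite[Theorem 3.2]{CIL}, applied in the variables $(t,x)$, gives a limiting superjet of $\omega$ at $\bx_j$ and a limiting subjet of $\phi$ at $\bx'_j$. They have the same first-order part $(q_0,q)$, and their spatial second-order parts satisfy $M\le M'$. Taking $\by=\bx_j$ in \eqref{shake} we obtain
$$0<q_0+G(\bx_j,q,M)\le q_0+G(\bx_j,q,M')\le0,$$
a contradiction. This proves the first half of \eqref{gap}, and the second is symmetric.

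\emph{Step 2: a configuration.} Let $\xi(\bx)$ and $\xi'(\bx)$ attain the extrema in \eqref{scheme}; at all other sites let them equal $\bx$. Given two grid sites $\bx,\bx'$ before $t_1$, choose the components of $\ba=\ba(\bx,\bx')$ in the order in which they occur in $F$. Each maximizing component is chosen optimally for $F(\xi(\bx),\cD_\xi\phi_N(\bx))$, and each minimizing component optimally for $F(\xi'(\bx'),\cD_{\xi'}\phi'_N(\bx'))$. Then
\begin{equation}\label{common}
\cD^{c(\ba)}_\xi\phi_N(\bx)+g(\xi(\bx),\ba)\ \ge\ 0\ \ge\ \cD^{c(\ba)}_{\xi'}\phi'_N(\bx')+g(\xi'(\bx'),\ba).
\end{equation}
For fixed $N$, the sites that can be reached from $\bx_0$ with arbitrary actions form a bounded set. On this set the functions $\cD_\xi\phi_N(\bx)$ and $\cD_{\xi'}\phi_N'(\bx')$ of $c$ are equicontinuous. We may therefore replace $c(\ba)$ by a point $r(\bx,\bx')$ of a sufficiently fine finite net $\bA_0$, with an error of at most $\eps$ in \eqref{common}. This defines a configuration.

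\emph{Step 3: use of the flows.} Let $\mu,\mu'$ attain the mismatch $\mathfrak m$ of this configuration. By \eqref{flow} and \eqref{common},
$$\phi_N(\bx_0)-\phi'_N(\bx_0)\le\int\Phi_0\,d(\nu-\nu')+\sum\mu\,g(\xi(\bx),\ba)-\sum\mu'g(\xi'(\bx'),\ba)+2T_0\eps .$$
Let $\eta\in(0,1)$ with $\eta^2<\tau$. Since $|g(\by,\ba)-g(\by',\ba)|\le\eta+C_\eta\varrho(\by,\by')$, the two sums differ by at most $C\eta+C_\eta(\mathfrak m+\eps)$.

For the first term put $\chi(t,x)=2\eta^{-4}(t-t_1+\eta^2)^+\Phi_0(x)$. The time weight in $\chi$ has integral $1$ on $[t_0,t_1]$. So by \eqref{mom}, $\int\Phi_0\,d\nu$ differs from $\sum\mu\,\chi(\bx)$ by at most $C\eta+C_\eta\delta$, and likewise for the second chain. As $\chi$ is bounded and Lipschitz, $|\sum\mu\,\chi(\bx)-\sum\mu'\chi(\bx')|\le C_\eta\mathfrak m$. Altogether,
$$\phi_N(\bx_0)-\phi'_N(\bx_0)\le C\eta+C_\eta(\mathfrak m+\eps+\delta).$$
Let $N\to\infty$, then $\eps\to0$, then $\eta\to0$. Condition $(\mathrm M_K)$ and \eqref{gap} give $\omega_1(\bx_0)\le\omega_2(\bx_0)$, which contradicts Lemma~\ref{reduce}.
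\end{proof}

\subsection*{\normalsize 5.2 Necessity}

Duality will produce a game in which Player I picks a set and Player II picks a point of it. The next lemma puts such a game in the standard form. Spaces of nonempty compact sets carry the Hausdorff distance $d_H$.

\begin{lemma}\label{param}
Let $\mathcal E$ be a compact metric space, and $\cS$ a nonempty compact family of nonempty compact subsets of $\mathcal E$. There are compact metric spaces $U,V$ and a continuous map $\Pi:U\times V\to\mathcal E$ such that $\{\Pi(u,V):u\in U\}=\cS$.
\end{lemma}

\begin{proof}
Let $\mathcal E_j$ be an ordered finite $2^{-j}$-net of $\mathcal E$, and put $V=\prod_{j\ge1}\mathcal E_j$. Let $U$ consist of the sequences $u=(S_j)$ of nonempty sets $S_j\subset\mathcal E_j$ for which some $S(u)\in\cS$ satisfies $d_H(S_j,S(u))\le2^{-j}$ for all $j$. Then $U$ is closed in a product of finite sets, and every member of $\cS$ occurs as some $S(u)$.

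Given $(u,v)$, we define points $e_j\in S_j$ recursively. Call a point of $S_j$ eligible if $j=1$, or if it is within $2^{2-j}$ of $e_{j-1}$. Eligible points exist because $d_H(S_{j-1},S_j)\le2^{2-j}$. Let $e_j=v_j$ if $v_j$ is eligible, and otherwise let $e_j$ be the first eligible point. The $e_j$ are locally constant functions of $(u,v)$, and they converge uniformly to a point $\Pi(u,v)\in S(u)$. Any $e\in S(u)$ is obtained by choosing $v_j\in S_j$ within $2^{-j}$ of $e$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{comp}, (c)$\Rightarrow$(a)]
Suppose that $(\mathrm M_K)$ fails. Then there are $\bx_0$, $t_1$, $\eta>0$ and configurations with $\eps_k\to0$ and $N_k\to\infty$ whose mismatch is at least $\eta$. We omit the index $k$ from $\xi,\xi',r,\cX,\cX'$.

\emph{Step 1: duality.} We have $\sum|\mu-\mu'|=\max_{|\lambda|\le1}\sum\lambda(\mu-\mu')$. The minimax theorem in finite dimension gives a function $\lambda_k:\cX\times\cX'\to[-1,1]$ such that
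\begin{equation}\label{dual}
\min_\mu\sum\mu\,(\lambda_k+\varrho)\ \ge\ \max_{\mu'}\sum\mu'\lambda_k+\eta .
\end{equation}
Let $\mathcal G$ be the set of $1$-Lipschitz functions $\mathbb D\to[-2,2]$. It is compact and metrizable for locally uniform convergence. Put
$$g_{\bx\bx'}=\lambda_k(\bx,\bx')+\varrho(\cdot,\bx')\in\mathcal G .$$
On the reachable sites define $\phi_k$ and $\phi'_k$, equal to $0$ at time $t_1$, by
\begin{equation}\label{bellman}
\min_{\bx'\in\cX'}\big\{\cD_\xi^{r(\bx,\bx')}\phi_k(\bx)+g_{\bx\bx'}(\bx)\big\}=0,\qquad\max_{\bx\in\cX}\big\{\cD_{\xi'}^{r(\bx,\bx')}\phi'_k(\bx')+g_{\bx\bx'}(\bx')\big\}=0 .
\end{equation}
These are the Bellman equations of the two optimization problems in \eqref{dual}. Hence
$$\phi_k(\bx_0)\ge\phi'_k(\bx_0)+\eta,\qquad|\phi_k|\vee|\phi'_k|\le2(t_1-t).$$
At all other grid sites in $[0,t_1]\times\R^n$ we put $\phi_k=-2(t_1-t)$ and $\phi'_k=2(t_1-t)$, respectively.

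\emph{Step 2: one game for both functions.} For $\bx\in\cX$ let
$$S_\bx=\{(r(\bx,\bx'),g_{\bx\bx'}):\bx'\in\cX'\}\subset\mathcal E:=\bA\times\mathcal G .$$
Put $\cS_k=\{S_\bx:\bx\in\cX\}$ and
$$F_k(\by,\ell)=\max_{S\in\cS_k}\ \min_{(c,g)\in S}\{\ell(c)+g(\by)\}.$$
At every grid site $\by$ before $t_1$ we have
\begin{equation}\label{discsub}
F_k(\by,\cD_\xi\phi_k(\by))\ \ge\ 0\ \ge\ F_k(\by,\cD_{\xi'}\phi'_k(\by)).
\end{equation}
For $\by\in\cX$ the first inequality follows from \eqref{bellman} on choosing $S=S_\by$. For $\by\in\cX'$ the second follows on choosing in each $S_\bx$ the point indexed by $\bx'=\by$. In the remaining cases $\cD_\xi\phi_k(\by)\ge2$ and $\cD_{\xi'}\phi_k'(\by)\le-2$, respectively.

\emph{Step 3: passage to the limit.} The nonempty compact families of nonempty compact subsets of $\mathcal E$ form a compact metric space. So $\cS_k\to\cS$ along a subsequence. Define $F$ from $\cS$ as above. Then $F_k(\by_k,\ell)\to F(\by,\ell)$ whenever $\by_k\to\by$ and $\ell\in C(\bA)$.

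Let $w_1$ be the upper half-relaxed limit of $\phi_k$, and $w_2$ the lower one of $\phi'_k$, along this subsequence. By \eqref{bs}, \eqref{discsub} and the continuity of $b$ and $\sigma$, they are a subsolution and a supersolution of
$$-\partial_tw-F(\bx,\cL(\bx,Dw,D^2w))=0\qquad\mbox{on }[0,t_1)\times\R^n .$$
Moreover $|w_i|\le2(t_1-t)$ and $w_1(\bx_0)\ge w_2(\bx_0)+\eta$.

Apply Lemma~\ref{param}, and write $\Pi(u,v)=((\pi(u,v),\vartheta(u,v)),g(\cdot,u,v))$. Then $F(\bx,\cL(\bx,q,M))$ is the lower Hamiltonian for $\pi$ and $f=\vartheta\cdot z+g$. Take $T=t_1$, $\Phi=0$ and $h'=-h=2T+1$. This is a game as in (c), and $w_1,w_2$ violate comparison for it.
\end{proof}

\section{\large Appendix}

To verify the matching condition we fix $\bx_0$ and $t_1$, and take arbitrary configurations with $\eps_k\to0$ and $N_k\to\infty$. We must show that their mismatch tends to $0$.

\subsection*{\normalsize 6.1 The proof of Proposition~\ref{coupling}}

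For every matrix $Q$ of norm at most $1$ there are two standard Gaussian vectors with cross-covariance $Q$. Apply to each coordinate the quantile transformation onto the standardized binomial law. This gives two copies $\zeta,\zeta'$ of the noise with $E[\zeta\zeta'^T]=Q+o(1)$ as $N\to\infty$, uniformly in $Q$.

Run the two chains together, each naming the current site of the other. At the sites $(t,x)$ and $(t,x')$, with common action $c$, use such a pair of noises for the matrix $Q(t,x,x',c)$. Then $\mu=\mu'$, and $\sum\mu\varrho$ is the expected time integral of the truncated distance between the chains.

By \eqref{mom} the interpolated pairs of chains are tight, and the measures $\delta_{c_s}(dc)\,ds$ range in a compact set. By Taylor's formula the discrete generator of the pair, applied to a function in $C_c^\infty(\R^{2n})$, converges to $\widehat\cL^c$ locally uniformly and uniformly in $c$. Hence every limit in law is a relaxed $Q$-coupling started at $(x_0,x_0)$; compare~\cite[Chapter 10]{KD}. It stays on the diagonal, so $\sum\mu\varrho\to0$.

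Under \eqref{osgood} take $Q=I$. Then
$$\widehat\cL^c|x-x'|^2\le2\varkappa(|x-x'|^2)+K^2|x-x'|^2 .$$
The function $2\varkappa(s)+K^2s$ is again concave and satisfies Osgood's condition. The inequalities of Jensen and Bihari give $E|X_s-X'_s|^2=0$.\qed

\subsection*{\normalsize 6.2 The proof of Theorem~\ref{law}}

\emph{Sufficiency.} Here $\bA=A$. We continue both chains beyond $t_1$, with exact readings. Whenever a site with time at least $t_1$ is named as a partner or inserted in the rule $r$, it is replaced by $\bx_0$. Only the steps of a chain made before $t_1$ count towards its flow.

Give each chain an internal clock, which at each step advances by $\delta$ times the value of $\theta$ used in that step. Per unit of internal time, a step has mean $b_0$ and covariance $\sigma_0\sigma_0^T$, read within $\eps_k$ of the current position. Suppose that the initial positions converge to $x$. Then, whatever the actions, the chains parametrized by internal time are tight, and all their limits solve the martingale problem for \eqref{base}. Uniqueness in law gives the following fact.

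\medskip
\noindent$(*)$ Let $\tau>0$. For any readings, adapted actions and initial sites with positions $x_k\to x$, the position reached when the internal clock has first advanced by $\tau$ converges in law to $\bar X_\tau$, where $\bar X_0=x$.

\medskip
\emph{Step 1: construction of the flows.} Fix $\tau\in(0,1)$, and let $k$ be so large that $\delta\le\tau$. We proceed in $j_*=\lceil(t_1-t_0)\sup\theta/\tau\rceil$ rounds. In each round each chain runs until its clock has advanced by $\tau$. This takes a time between $\tau/\sup\theta$ and $C\tau$, so both chains have reached $t_1$ after $j_*$ rounds. Let $(T_j,X_j)$ and $(T'_j,X'_j)$ be the sites at the beginning of round $j$, both equal to $\bx_0$ for $j=0$.

Given these sites, consider a \emph{trial run}. The chains make joint steps, with independent noises and each naming the current site of the other, until one of them has finished the round. The other then finishes alone, naming $\bx_0$. The \emph{record} of a chain is its sequence of sites and named partners. Let $\Lambda$ and $\Lambda'$ be the laws of the two records; both have finite support.

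We now draw the \emph{actual} records of the round from a coupling of $\Lambda$ and $\Lambda'$ which minimizes the conditional expectation of $|X_{j+1}-X'_{j+1}|\wedge1$. Define $\mu$ and $\mu'$ by counting the steps in the actual records. The contribution of a round to either side of \eqref{flow}, written as a telescoping sum, depends only on $\Lambda$. So $\mu$ is a flow, and likewise $\mu'$. For the same reason we may compute the contributions of a round to $\mu$ and $\mu'$ from its trial run.

\emph{Step 2: the positions.} By $(*)$ and induction on $j$, the pair $(X_j,X'_j)$ converges in law to $(\bar X_{j\tau},\bar X_{j\tau})$ as $k\to\infty$, where $\bar X_0=x_0$. For a joint step from positions $x,x'$, let $\theta,\theta'$ be the speeds used by the two chains; they correspond to the same action. Let $\Omega_j$ be the maximum of $|\theta-\theta'|+(|x-x'|\wedge1)$ over the joint steps of the $j$th trial run. It is bounded by a constant.

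The laws of $\bar X_{j\tau}$, $j\le j_*$, are tight uniformly in $\tau$. By \eqref{mom} a round moves a chain by an amount of order $\sqrt\tau$, and $\theta$ is uniformly continuous on compact sets. Therefore
$$o_\tau:=\tau+\max_{j<j_*}\limsup_kE\Omega_j\longrightarrow0\qquad\mbox{as }\tau\to0 .$$

\emph{Step 3: the times.} At the end of the joint steps of a trial run, the advances of the two clocks differ by at most $C\tau\Omega_j$. So the solitary part lasts at most $C\tau\Omega_j+\delta$.

Put $D_j=T_j-T'_j$. Then $|D_j|\le C$ and $|D_{j+1}-D_j|\le C\tau$. The conditional mean of $D_{j+1}-D_j$ depends only on $\Lambda$ and $\Lambda'$, so it is the same as in the trial run. Hence
$$ED_{j+1}^2\le ED_j^2+C(\tau E\Omega_j+\delta+\tau^2).$$
Summing over the rounds gives $\limsup_k\max_jED_j^2\le Co_\tau$.

\emph{Step 4: the mismatch.} A joint step with both times less than $t_1$ contributes equally to $\mu$ and $\mu'$, and for such a step $\varrho\le|D_j|+\Omega_j$. Solitary steps have total mass at most $\sum_j(C\tau E\Omega_j+\delta)$.

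It remains to count the joint steps in which exactly one of the two times is less than $t_1$. That time is then at least $t_1-|D_j|$. Let $\eta\in(0,1)$. Steps made in $[t_1-\eta,t_1)$ have mass at most $\eta$ in each flow. The other steps of this kind occur in rounds with $|D_j|>\eta$, and have mass at most $C\tau\sum_jP(|D_j|>\eta)$. Thus
$$\limsup_k\mathfrak m(\mu,\mu')\le C\big(\sqrt{o_\tau}+\eta+\eta^{-2}o_\tau\big).$$
The mismatch of the $k$th configuration is at most $\mathfrak m(\mu,\mu')$ and does not depend on $\tau$ or $\eta$. Letting $\tau\to0$ and then $\eta\to0$ proves $(\mathrm M_0)$.

\medskip
\emph{Necessity.} We follow the idea of~\cite{CoK}. Fix $a\in A$, $T\le T_0$ and a bounded Lipschitz function $\Phi$. Let $w_1(t,x)$ and $w_2(t,x)$ be the maximum and the minimum of $E\Phi(X_T)$ over the weak solutions started at $(t,x)$ with the constant control $a$. By (H3.1) the sets of solution laws are nonempty and compact, depend upper semicontinuously on $(t,x)$, and are stable under conditioning.

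Hence $w_1$ is upper semicontinuous, and $w_1(t,x)\le Ew_1(s,X_s)$ for $s>t$ under a maximizing law. It\^o's formula shows that $w_1$ is a subsolution of \eqref{pde} for the game with $\pi\equiv a$, $f=0$ and $h'=-h=\sup|\Phi|+1$. In the same way $w_2$ is a supersolution.

Under $(\mathrm M_0)$, Theorem~\ref{comp} gives $w_1=w_2$. So the one-dimensional marginals up to time $T_0$ are unique for every initial point. By conditioning, the martingale problem for the control $a$ is well posed~\cite[Section 6.2]{SV}. Its solutions correspond one-to-one to those of \eqref{base} under the time change with rate $\theta(\cdot,a)$; see~\cite[Section 6.5]{SV}. Therefore \eqref{base} has uniqueness in law.\qed

\end{document}
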